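# HONEST LOWER CONFIDENCE BOUNDS FOR BOUNDARY MEASURES: A TRICHOTOMY IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G\subset\mathbb R^d$ be a compact body whose complement is standard and whose inner parallel volume is $L_0t+O(t^2)$. The boundary measure $L_0$ can then be estimated at a polynomial rate from $n$ labelled uniform points. We ask how close to $L_0$ a lower confidence bound can come if its level must hold for all bodies. The best rate that can be guaranteed is $n^{-c}$ for $d=2$ and $\exp\{-c(\log n)^{1/3}\}$ for $d=3$, in both cases up to the value of $c$, and it is $(\log n)^{-2/(d-3)}$ for $d\ge4$. The same holds for the contour index. These rates come from a sharp quantitative form of the lower semicontinuity of the perimeter at such bodies.

*Keywords:* Minkowski content; contour index; one-sided inference; standard set; perimeter

2020 Mathematics Subject Classification: Primary 60D05; 62G15. Secondary 28A75; 49Q15

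## 1. Introduction

Let $G\subset(0,1)^d$, $d\ge2$, be a compact body with boundary $\Gamma$. Write $\mu$ for Lebesgue measure and $B(A,t)$ for the parallel set of $A$ of radius $t$. The inner parallel volume, the one-sided Minkowski content and the contour index of $G$ are

$$V(t)=\mu(B(G^c,t)\cap G),\qquad L_0=\lim_{t\to0}\frac{V(t)}t,\qquad C_0=\frac{L_0}{\mu(G)^{(d-1)/d}}.$$

Building on [7], Armendáriz, Cuevas and Fraiman [4] obtained asymptotically normal estimators of $L_0$ and $C_0$ that converge at any power rate slower than $n^{-1/(2d)}$. Their main shape hypotheses are that $G^c$ is standard and that $V(t)=L_0t+O(t^2)$. As an application they proposed a test of $C_0\le C_0^*$ against $C_0>C_0^*$, intended to give evidence that a lesion has an irregular contour. The level of this test is asymptotic, for each fixed $G$.

A one-sided statement of this kind should not need shape hypotheses for its validity. The perimeter is lower semicontinuous, and such functionals admit distribution-free lower confidence bounds, as Donoho [8] showed for functionals of a density. We therefore ask what the two hypotheses give when they are used only for accuracy. *If $G$ satisfies them, how much of its boundary measure can be certified by a procedure that is valid for every body?*

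The question is at bottom geometric. With $\operatorname{Per}$ denoting the De Giorgi perimeter, let

$$\Delta_G(\delta)=L_0-\inf\{\operatorname{Per}(F):\mu(F\triangle G)\le\delta\}. \tag{1}$$

This is the boundary measure that can be removed by altering a volume $\delta$. Since the hypothesis on $V$ has a power remainder, one might expect $\Delta_G$ to decay like a power. However, narrow parts of $G$ lower $V(t)/t$, small protrusions of $G^c$ raise it, and the two effects can cancel. We determine how long this cancellation can persist across scales. Power decay does hold in the plane. It fails for every $d\ge3$, although a uniform rate survives, and dimension three is critical.

The closest statistical work is that of García Trillos, Slepčev and von Brecht [9]. They base a one-sided perimeter test on a graph cut whose bias has a known sign. They show that this bias tends to zero for all sets of finite perimeter, and give its rate for smooth sets. We obtain its worst-case order under the hypotheses of [4], and show that for $d\ge3$ no honest procedure escapes this order. The property testers of Kothari *et al.* [11] and Neeman [15] decide whether a set is close in volume to one of small perimeter. They thus address the infimum in (1), but not its distance from $L_0$. On the geometric side, [3] and [5] study when the one-sided content equals the perimeter, and Kraft [12] bounds the perimeters of parallel sets under a lower density condition. We know of no earlier bound for (1) under the hypotheses of [4].

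Section 2 describes the model and the hypotheses. The results are stated and discussed in Section 3 and proved in Section 4.

## 2. Model and hypotheses

### 2.1. Sampling models and confidence bounds

We keep the names of the three designs in [4]. Let $Z_1,Z_2,\dots$ be independent and uniform in $[0,1]^d$, and let $1\le m\le n$.

- Under M1 we observe $(Z_i,\mathbf 1_G(Z_i))$ for $i\le n$.
- Under M1′ we observe these pairs until at least $n$ points have fallen outside $G$ and at least $m$ inside.
- Under M2 we keep only the first $n$ outer points and the first $m$ inner points.

Fix $\alpha\in(0,1)$. A statistic $T_n$ is an *honest lower bound* for $L_0$ if $\mathrm P_F(T_n\le L_0(F))\ge1-\alpha$ for every body $F\subset(0,1)^d$ with $C^\infty$ boundary. The definition for $C_0$ is analogous. Our negative results assume only this much, while the bounds that we construct are valid for all Borel sets.

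Let $\rho$ be a smooth even probability density supported in the unit ball, and let $\rho_r=r^{-d}\rho(\cdot/r)$. With $r=n^{-1/(2d+4)}$ and $a_n=3^{d/2}\|\nabla\rho\|_2\,n^{-1/4}$, put

$$\hat T_n=\int\Big|\frac1n\sum_{i=1}^n\mathbf 1_G(Z_i)\nabla\rho_r(x-Z_i)\Big|\,dx,\qquad \hat\mu_n=\frac1n\sum_{i=1}^n\mathbf 1_G(Z_i),$$

$$\underline L_n=(\hat T_n-a_n/\alpha)_+,\qquad \underline C_n=\frac{(\hat T_n-2a_n/\alpha)_+}{(\hat\mu_n+n^{-1/2}/\alpha)^{(d-1)/d}}.$$

These statistics are available under both M1 and M1′.

### 2.2. Hypotheses

The labels are those of [4], with the constants $K,K',s_0>0$ made explicit.

**(H0)** The two-sided content $\lim_{t\to0}\mu(B(\Gamma,t))/(2t)$ exists and equals $L_0$.

**(H1)** $\mu(B(y,s)\setminus G)\ge Ks^d$ for all $y\in\Gamma$ and $0<s\le s_0$.

**(H3)** $|V(t)-L_0t|\le K't^2$ for $0<t\le s_0$.

The remaining hypotheses of [4] concern sample sizes and smoothing parameters, and play no role here. Note that (H3) gives $\mu(\Gamma)=0$ and $L_0\le1/s_0+K's_0$.

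## 3. Asymptotic results

For $\tau>0$ define

$$\omega_d(\tau)=\begin{cases}e^{-\tau},&d=2,\\ \exp(-\tau^{1/3}),&d=3,\\ \tau^{-2/(d-3)},&d\ge4.\end{cases}$$

**Theorem 1.** *Under (H1) and (H3), $L_0=\operatorname{Per}(G)$ and*

$$\Delta_G(\delta)\le C\,\omega_d(c\log(1/\delta)),\qquad 0<\delta\le\tfrac12,$$

*where $c,C>0$ depend only on $d,K,K'$ and $s_0$.*

**Theorem 2.** *For every $d\ge2$ there are a compact body $G_*\subset(0,1)^d$ satisfying (H0), (H1) and (H3), and constants $c,C>0$, such that*

$$\Delta_{G_*}(\delta)\ge c\,\omega_d(C\log(1/\delta))\quad\text{for all small }\delta.$$

These two theorems answer the statistical question.

**Theorem 3.** *(a) Under M1 or M1′, $\mathrm P_G(\underline L_n\le\operatorname{Per}(G))\ge1-\alpha$ for every $n$ and every Borel set $G\subset[0,1]^d$. If $G$ satisfies (H1) and (H3) then, for some $c,C>0$,*

$$\mathrm P_G\big(L_0-\underline L_n\le C\omega_d(c\log n)\big)\to1.$$

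*(b) There are $c,C>0$ such that, under M1, M1′ or M2, every sequence of honest lower bounds satisfies*

$$\liminf_{n\to\infty}\mathrm P_{G_*}\big(L_0(G_*)-T_n\ge c\,\omega_d(C\log n)\big)\ge1-\alpha.$$

**Corollary 1.** *Theorem 3 also holds for the contour index of sets of positive volume, with $\underline C_n$, $C_0$ and $\operatorname{Per}(G)/\mu(G)^{(d-1)/d}$ in place of $\underline L_n$, $L_0$ and $\operatorname{Per}(G)$.*

For a small connection radius $\varepsilon$, the normalized graph cut estimator of [9] has mean

$$\operatorname{Per}_\varepsilon(G)=\frac1{\gamma_d\,\varepsilon^{d+1}}\int_{|z|\le\varepsilon}\mu(G\triangle(G+z))\,dz,\qquad\gamma_d=\int_{|z|\le1}|z_1|\,dz.$$

**Corollary 2.** *Under (H1) and (H3), $0\le L_0-\operatorname{Per}_\varepsilon(G)\le C\omega_d(c\log(1/\varepsilon))$ for small $\varepsilon$. For $d\ge3$ and $G=G_*$, this difference is at least $c\,\omega_d(C\log(1/\varepsilon))$.*

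*The price of honesty.* The body $G_*$ does not depend on $n$, and the central limit theorems of [4] apply to it. For $d\ge3$, its boundary measure can therefore be estimated at a polynomial rate but cannot be certified at any polynomial rate. In three dimensions, certifying it to within $\eta$ takes a sample size whose logarithm is of order $\log^3(1/\eta)$.

*The role of the dimension.* Informally, a peak of height and width $h$ on a flat boundary has area of order $h^{d-1}$. For $t\gg h$ it adds about $h^{d-1}(t/h)^{(d-3)/2}$ to $V(t)/t$. Its effect fades when $d=2$ and is amplified when $d\ge4$. When $d=3$ only a logarithmic amplification is left. It arises because points have zero capacity in the plane, so that a peak can be built with area much less than $h^2$.

*Scope.* For $d=2,3$ we do not determine the constant inside the exponential. For $d\ge3$ the bodies $G_*$ are disconnected, and we make no claim of sharpness under additional topological assumptions.

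## 4. Proofs

Put $k=d-1$ and $\varphi(x)=\operatorname{dist}(x,\mathbb R^d\setminus G)$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 4.1 and 4.2 they depend only on $d,K,K',s_0$. We use the basic properties of the perimeter freely; see [14]. The functions $\min(\varphi/t,1)$ tend to $\mathbf 1_G$ in $L^1$ and have total variation $V(t)/t$. Hence $\operatorname{Per}(G)\le L_0$, and consequently

$$\|\mathbf 1_G*\rho_r-\mathbf 1_G\|_1\le rL_0. \tag{2}$$

### 4.1. Proof of Theorem 1 for $d\ge3$

For $0<S\le1$, let $\mathcal X_S$ be the set of compactly supported $C^1$ vector fields $X$ with $|X|\le1$ and Lipschitz constant at most $1/S$. Put

$$\mathcal E(S)=\inf_{X\in\mathcal X_S}\Big(L_0+\int_G\operatorname{div}X\Big).$$

This function is nondecreasing, with values in $[0,L_0]$. Testing $\operatorname{Per}(F)$ with $X$ gives

$$\Delta_G(\delta)\le\mathcal E(S)+d\delta/S. \tag{3}$$

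Let $q=d+6$. Let $Q_\ell=\ell$ if $d=3$ and $Q_\ell=2^{(d-3)\ell}/\ell$ if $d\ge4$. We shall prove that, for all $S\le1$, all integers $\ell\ge\ell_0$ and $\theta=2^{-\ell}$,

$$\mathcal E(S)\le C_1\theta^2+C_1Q_\ell\{\mathcal E(S)-\mathcal E(\theta^qS)\}. \tag{4}$$

Let us first deduce the theorem. Enlarge $C_1\geq 1$ so that $L_0\le8C_14^{-\ell_0}$. While $\mathcal E(S)\ge2C_1\theta^2$, replacing $S$ by $\theta^qS$ multiplies $\mathcal E$ by at most $1-1/(2C_1Q_\ell)$. Thus $CQ_\ell$ such steps bring $\mathcal E$ from $8C_14^{-\ell}$ down to $2C_14^{-\ell}$, and together they increase $\log(1/S)$ by at most $C\ell Q_\ell$. It follows that

$$\mathcal E(S)\le2C_14^{-\ell}\quad\text{whenever}\quad\log(1/S)\ge C\sum_{j\le\ell}jQ_j.$$

The sum is $O(\ell^3)$ for $d=3$ and $O(2^{(d-3)\ell})$ for $d\ge4$. Hence $\mathcal E(S)\le C\omega_d(c\log(1/S))$, and (3) with $S=\sqrt\delta$ gives the bound on $\Delta_G$. Taking $F=G$ in (1) and letting $\delta\to0$ gives $L_0=\operatorname{Per}(G)$.

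To prove (4), we measure both the boundary and its parallel surfaces against one slowly varying field. This use of a tilt excess is familiar from calibration arguments; see, for example, [10].

Choose $X\in\mathcal X_S$ attaining the infimum up to $\theta^q$, and put

$$r=\|\nabla\rho\|_1\theta^qS,\qquad u=1-\mathbf 1_G*\rho_r,\qquad\sigma=|\nabla u|+X\cdot\nabla u\ge0.$$

We also write $\sigma$ for the measure with this density. Mollifying a compactly supported field bounded by 1 produces an element of $\mathcal X_{\theta^qS}$, so $\int|\nabla u|\le L_0-\mathcal E(\theta^qS)$. With (2), this gives

$$D:=\sigma(\mathbb R^d)\le\mathcal E(S)-\mathcal E(\theta^qS)+C\theta^q. \tag{5}$$

If $O$ is a finite union of balls of radii $s_i\le S$, the divergence theorem applied to $uX$ gives

$$\int_O|\nabla u|\le\sigma(O)+C\sum_is_i^k. \tag{6}$$

Let $\mathcal T=\{2^{-i}S:3\ell\le i\le4\ell\}$. For $t\in\mathcal T$, let $U_t$ be the set of points of differentiability of $\varphi$ with $t<\varphi\le2t$. Integrating $\min((\varphi-t)_+,t)\operatorname{div}X$ by parts, we get

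$$\int_{U_t}X\cdot\nabla\varphi\le t(L_0-\mathcal E(S))+d\,tV(2t)/S.$$

By (H3), $\mu(U_t)\ge L_0t-Ct^2$. Therefore

$$\mathcal E(S)\le C\theta^3+\frac1t\int_{U_t}(1-X\cdot\nabla\varphi). \tag{7}$$

Say that $x\in U_t$ has *type* $\lambda\in\{1,\frac12,\dots,\theta\}$ if

$$\lambda^2/2<1-X(x)\cdot\nabla\varphi(x)\le2\lambda^2.$$

Points with no type contribute at most $C\theta^2$ to (7). For a point of type $\lambda$, write

$$\nu=\nabla\varphi(x),\qquad y=x-\varphi(x)\nu\in\Gamma,\qquad b=\lambda t,\qquad h=\lambda^2t.$$

We call $y$ the *foot* of $x$. We take $\ell_0$ large enough that $r\le h/64$ always holds.

For $h/8\le s\le t$, the mean of $u$ on $B(y,s)$ is at least $c$ by (H1), while $u$ vanishes on $B(y+s\nu/2,s/4)$. By the Poincaré inequality,

$$\int_{B(y,s)}|\nabla u|\ge cs^k. \tag{8}$$

The next lemma is a capacity estimate. It shows that a tilted normal forces some mass of $\sigma$ near its foot.

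**Lemma 1.** *Let $x\in U_t$ have type $\lambda$, and let $2^J=8/\lambda$. Put $R_0=B(y,h)$ and $R_j=B(y,2^jh)\setminus B(y,2^{j-1}h)$ for $j\ge1$. Then*

$$\Sigma:=h^{-k/2}\sum_{j=0}^J2^{j(1-k/2)}\sigma(R_j)^{1/2}\ge c.$$

*Proof.* On $B(y,8b)$ we have $|X-X(x)|\le C\theta^3\le\lambda^2/8$. Suppose first that $1-|X(x)|\ge\lambda^2/4$. Then $\sigma\ge\lambda^2|\nabla u|/8$ on this ball, and (8) gives $\sigma(B(y,b))\ge c\lambda^{2-k}h^k$. The weights in $\Sigma$ are nonincreasing, so the claim follows.

Otherwise put $e=X(x)/|X(x)|$, so that $\lambda^2/4<1-e\cdot\nu<9\lambda^2/4$. In particular, $e\cdot\nu<0$ is possible only if $\lambda=1$. The point $p=x-\varphi(x)(e\cdot\nu)_+e$ satisfies $(p-y)\cdot e\le0$ and $|p-y|\le5b$. If $v\perp e$ and $|v|\le b/4$, then

$$|p+v-x|^2\le\varphi(x)^2\{(1-\lambda^2/4)^2+\lambda^2/16\}\le\varphi(x)^2(1-3\lambda^2/8),$$

and so $\varphi(p+v)\ge3h/16$. Thus, with $w=p-y+v$, we have $u(z+w)=0$ for all $z\in B(y,h/8)$. Since $w\cdot e\le0$ and $|w|\le6b$,

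$$u(z)\le6b\int_0^1g(z+sw)\,ds,\qquad g:=\big|\nabla u+|\nabla u|e\big|.$$

Take $z$ and $v$ independent and uniform in their ranges. The point $z+sw$ lies in $B(y,h+6sb)$ and has density at most $Ch^{-1}(h+sb)^{-k}$. Averaging, and then integrating in $s$, we obtain

$$c\le\int_{B(y,8b)}\frac{g(\xi)\,d\xi}{h\,(h+|\xi-y|)^{k-1}}. \tag{9}$$

Every unit vector $a$ satisfies $1-|X|\le|a-X|\le\{2(1-X\cdot a)\}^{1/2}$. Taking $a=-\nabla u/|\nabla u|$ gives

$$g\le C(\sigma|\nabla u|)^{1/2}+C\theta^3|\nabla u|\quad\text{on }B(y,8b).$$

We may assume that $\Sigma\le1$. Then $\sigma(B(y,2^jh))\le(2^jh)^k$ for $j\le J$, and (6) gives $\int_{R_j}|\nabla u|\le C(2^jh)^k$. The Cauchy–Schwarz inequality on each $R_j$ now turns (9) into $c\le C\Sigma+C\theta^3/\lambda$. Since $\lambda\ge\theta$, the lemma follows for large $\ell_0$. ∎

We need two more observations. First, for any $z$ and any $s\le16t$,

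$$\mu\{x\in U_t:\ x\text{ has type at most }\lambda\text{ and foot in }B(z,s)\}\le Ct(s+\lambda t)^k. \tag{10}$$

Indeed, such points satisfy $|\nabla\varphi(x)-X(z)|\le3\lambda$, so they lie within $s+6\lambda t$ of the segment $[z,z+2tX(z)]$.

Second, consider a bounded family of balls with finitely many radii. Selecting disjoint balls greedily, in order of decreasing radius, gives a finite subfamily. The centre of every ball of the family then lies in the double of a selected ball that is at least as large.

*The case $d=3$.* Fix $t\in\mathcal T$. Lemma 1 and the Cauchy–Schwarz inequality give $\sigma(B(y,8b))\ge ch^2/\ell$. Select disjoint balls $B(y_i,8b_i)$ from the balls $B(y,8b)$ of all types. Every point with a type has, for some $i$, type at most $\lambda_i$ and foot in $B(y_i,16b_i)$. By (7) and (10),

$$\mathcal E(S)\le C\theta^2+C\sum_i\lambda_i^2b_i^2=C\theta^2+C\sum_ih_i^2\le C\theta^2+C\ell D.$$

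Together with (5), this proves (4).

*The case $d\ge4$.* Here we treat all $t\in\mathcal T$ at once. By Lemma 1, each point of type $\lambda$ has an index $j\le J$ with

$$\sigma(B(y,2^jh))\ge c\,2^{-5j/2}(2^jh)^k.$$

Fix $\lambda$ and $j$, and let $W_t\subset U_t$ be the set of points of type $\lambda$ satisfying this inequality. From the corresponding balls, for all $t$ together, select disjoint balls $B(y_i,s_i)$, where $s_i=2^j\lambda^2t_i$. Then $\sum_is_i^k\le C2^{5j/2}D$. Each $x\in W_t$ has its foot in some $B(y_i,2s_i)$ with $t_i\ge t$.

The points for which $s_i\le t$ are controlled by (10). Their contribution to $\sum_t\mu(W_t)/t$ is at most

$$C\sum_i\sum_{t\le t_i}(s_i+\lambda t)^k\le C\{\ell+(2^j\lambda)^{-k}\}\sum_is_i^k.$$

For the other points, $B(y,t)\subset O:=\bigcup_iB(y_i,3s_i)$. Take a maximal $2t$-separated set of their feet. Each chosen foot accounts for a volume at most $Ct^d$ of such points. By (8) and (6), their total volume is thus at most $Ct\int_O|\nabla u|\le Ct(D+\sum_is_i^k)$. Altogether,

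$$\sum_{t\in\mathcal T}\frac{\mu(W_t)}t\le CD\,2^{5j/2}\{\ell+(2^j\lambda)^{-k}\}.$$

As $k\ge3$, the sum over $j\le J$ is at most $CD(\ell\lambda^{-5/2}+\lambda^{-k})$. Multiplying by $2\lambda^2$ and summing over $\lambda$ gives at most $CD\theta^{3-d}$. Averaging (7) over $\mathcal T$, we conclude that $\mathcal E(S)\le C\theta^2+CQ_\ell D$. With (5), this proves (4). ∎

### 4.2. Proof of Theorem 1 for $d=2$

To get a power we must avoid additive errors like the term $\theta^2$ in (4). We do so by comparing $G$ with a minimizer $F_r\subset[0,1]^2$ of the Chan–Esedoḡlu functional [6],

$$\operatorname{Per}(F)+\mu(F\triangle G)/r.$$

In this subsection, $L_0-\mathcal E(r)$ denotes the minimum value and $e(r)=\mu(F_r\triangle G)/r$. The function $\mathcal E$ is again nondecreasing, with values in $[0,L_0]$. Minimality, and the use of $F_r$ as a competitor at scale $2r$, give

$$\Delta_G(\delta)\le\mathcal E(r)+\delta/r,\qquad e(r)\le2\{\mathcal E(2r)-\mathcal E(r)\}. \tag{11}$$

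We may take $F_r$ open, with boundary a finite, possibly empty, union of disjoint $C^{1,1}$ Jordan curves of curvature at most $1/r$; see [1].

Moreover, the two open discs of radius $\varrho=r/80$ tangent at any $p\in\partial F_r$ miss $\partial F_r$. A better constant is given in [2], but the following argument suffices. Let $a=r/10$. Adding and removing $B(p,a)$, and averaging the two comparisons, shows that the length of $\partial F_r$ in this disc is at most $\pi a+\pi a^2/(2r)<3.5a$. The arc through $p$ has length at least $2a$, so no second arc can meet $B(p,a/4)$. The first arc avoids the tangent discs by the curvature bound.

Let $H_r=\mathbb R^2\setminus F_r$, and let $N(r)$ be its number of components. We claim that

$$N(r)\le N(2r)+Cr^{-2}\mu(F_r\triangle F_{2r}). \tag{12}$$

The open $\varrho$-neighbourhoods of the components $U$ of $H_r$ are disjoint. If $H_{2r}$ misses $U$, or has a point at distance exactly $\varrho/2$ from $U$, then the tangent discs show that the neighbourhood contains an area at least $cr^2$ of $F_r\triangle F_{2r}$. Otherwise it contains a component of $H_{2r}$. This proves (12).

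**Lemma 2.** *Let $r\le s_0$, $t=\varrho/4$ and $\Omega=B(\Gamma,t)\setminus B(H_r,t)$. Then*

$$\mu(\Omega)/t\le\tfrac12\mathcal E(r)+Ce(r).$$

*Proof.* We may assume that $F_r$ is nonempty. Let $\psi$ be the signed distance to $\partial F_r$, positive in $F_r$. On $\{|\psi|\le3t\}$ it satisfies $|\nabla^2\psi|\le C/t$. Cut off $\nabla\psi$ to obtain a field $X$ with $|X|\le1$, Lipschitz constant at most $C/t$, and $X=\nabla\psi$ on $\{|\psi|\le2t\}$.

Write $D\mathbf 1_G=\nu|D\mathbf 1_G|$ and $\sigma=(1-X\cdot\nu)|D\mathbf 1_G|$. Since $-\int_{F_r}\operatorname{div}X=\operatorname{Per}(F_r)$,

$$\sigma(\mathbb R^2)\le\mathcal E(r)+Ce(r). \tag{13}$$

Every point of $\Omega$ is within $t$ of some $y\in\Gamma$ with $h:=\psi(y)>0$. Let $\eta>0$ be small. By (H1) and a packing argument, the points $y$ with $h\ge\eta t$ account for an area at most $C\eta^{-2}\mu(F_r\setminus G)$.

For $h<\eta t$, put $b=\sqrt{ht}$ and $w=\sqrt\eta\,b$, so that $w\ge h$ and $w^2/t=\eta h$. We claim that

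$$hb\le C\eta^{-1/2}\mu\big((F_r\setminus G)\cap B(y,b)\big)+C\eta^{1/2}\,t\,\sigma(B(y,b)). \tag{14}$$

Let $v$ be a unit vector orthogonal to $\nabla\psi(y)$. The discs $B(y+sv,h/4)$, $0\le s\le w$, lie in $F_r$. Let $g(s)$ be the area of such a disc outside $G$, so that $g(0)\ge ch^2$. If $g\ge g(0)/2$ throughout, then $\mu((F_r\setminus G)\cap B(y,b))\ge chw$, and (14) holds.

Otherwise the variation of $g$ gives

$$\int_{B(y,2w)}|v\cdot\nu|\,d|D\mathbf 1_G|\ge ch.$$

On this disc, $|v\cdot\nu|\le\{2(1-X\cdot\nu)\}^{1/2}+Cw/t$. Put $\sigma_0=\sigma(B(y,2w))$. If $\sigma_0\le w$ then, as in (6), the perimeter of $G$ in the disc is at most $Cw$. Hence $ch\le C(\sigma_0w)^{1/2}+C\eta h$, and so $\sigma_0\ge ch^2/w$ for small $\eta$. The last bound is trivial if $\sigma_0>w$. This proves (14).

By Vitali's lemma there are disjoint discs $B(y_i,b_i)$ such that each of these points $y$ has $b\le2b_i$ and $|y-y_i|\le3b_i$ for some $i$. Put $o=y_i-(h_i+t)\nabla\psi(y_i)$, so that $B(o,t)\subset H_r$. Taylor's formula gives $(y-y_i)\cdot\nabla\psi(y_i)\le Ch_i$, whence $|y-o|^2\le t^2+Ch_it$. If $x\in\Omega\cap B(y,t)$, then $2t<|x-o|\le2t+Ch_i$ and

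$$|x-2y+o|^2=2|x-y|^2+2|y-o|^2-|x-o|^2\le Cb_i^2.$$

So $x$ lies in an annulus of width $Ch_i$ and within $Cb_i$ of $2y_i-o$. This region has area at most $Ch_ib_i$. Sum (14) over $i$, use (13), and fix $\eta$ small. ∎

By Steiner's formula, $\mu(B(H_r,t)\setminus H_r)\le t\operatorname{Per}(F_r)+\pi t^2N(r)$. Hence

$$V(t)\le\mu(\Omega)+t\operatorname{Per}(F_r)+\pi t^2N(r)+re(r).$$

Lemma 2 and (H3) now give $\mathcal E(r)\le C\{r+rN(r)+e(r)\}$. Put $\mathcal E_i=\mathcal E(2^{-i}s_0)$. Iterating (12), and using (11) and $N(s_0)\le C$, we find that

$$\mathcal E_i\le C2^{-i}+C\sum_{j=1}^i2^{j-i}(\mathcal E_{j-1}-\mathcal E_j).$$

Multiply by $a^i$, where $1<a\le3/2$, and sum by parts. This yields

$$\sum_{i\le I}a^i\mathcal E_i\le C+C(a-1)\sum_{i\le I}a^i\mathcal E_i.$$

For $a$ close to 1 the sums are bounded in $I$, so $\mathcal E(r)\le Cr^c$. The theorem follows from (11) with $r=\sqrt\delta$, and $L_0=\operatorname{Per}(G)$ follows as before. ∎

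### 4.3. Proof of Theorem 2

For $d=2$ take a square. Cutting off a corner gives $\Delta_{G_*}(\delta)\ge c\sqrt\delta$.

For $d\ge3$, the next lemma reduces (H3) to a convexity property. Call a compact body $G_1$ of finite perimeter *admissible* if it satisfies (H1), if

$$\mu(B(G_1,t)\setminus G_1)\le t\operatorname{Per}(G_1)+o(t), \tag{15}$$

and if $V_{G_1}(t)=f(t)+O(t^2)$ for a continuous convex function $f$ on some $[0,t_0]$ with $f(0)=0$. Bodies with Lipschitz boundary satisfy (H1) and (15); see [3].

**Lemma 3.** *If $G_1$ is admissible, there is a compact set $G_2$ disjoint from it such that a homothetic copy $G_*\subset(0,1)^d$ of $G_1\cup G_2$ is a body satisfying (H0), (H1) and (H3).*

*Proof.* After decreasing $t_0$, we have $f(t)=f'(0+)t+\int(t-w)_+f''(dw)$, where $f''$ is a finite measure on $(0,t_0)$. Put $N(w)=\int_{(w,t_0)}(8\pi s)^{-1}f''(ds)$. Choose $w_1\ge w_2\ge\cdots$ with $\#\{i:w_i>w\}=\lfloor N(w)\rfloor$ for almost every $w$. Then $\sum_iw_i\le\int N<\infty$. For $g(w)=8\pi w(t-w)_+$,

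$$\sum_ig(w_i)=\int g'\lfloor N\rfloor=\int g'N+O(t^2)=f(t)-f'(0+)t+O(t^2).$$

Arrange touching planar discs of radii $4w_i$ in a row. Let $G'$ be the closure of the union of the concentric annuli with radii $w_i$ and $3w_i$. Then

$$V_{G'}(t)=\sum_i8\pi w_i\min(t,w_i)=t\sum_i8\pi w_i-\sum_ig(w_i).$$

Each annulus is bordered by gaps of width comparable to its own, so $G'$ satisfies (H1). It also satisfies (15), since the annuli with $w_i\le t$ lie within $3t$ of a segment of length $o(1)$.

Let $G_2$ be a translate of $G'\times[0,1]^{d-2}$ disjoint from $G_1$. It inherits (H1) and (15), and $V_{G_2}-V_{G'}$ is linear up to $O(t^2)$. Hence $V_{G_1\cup G_2}=V_{G_1}+V_{G_2}$ satisfies (H3). By Theorem 1, the inner content of $G_*$ equals its perimeter. So does the outer content, by (15) and lower semicontinuity. This gives (H0). ∎

It remains to construct an admissible $G_1$ whose perimeter can be lowered by $c\,\omega_d(C\log(1/\delta))$ through a change of volume at most $\delta$.

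#### The case $d=3$

We use pits with a logarithmic peak at the centre. Fix a smooth $\chi\ge0$ supported in $[0,4]$, with $\chi=1/2$ on $[1,3]$ and $|\chi'|\le1$. For a large integer $\ell$ and $x\in\mathbb R^2$, put

$$u(x)=-\ell\,\chi(\ell^{-1}\log|x|),\qquad u(0)=0.$$

Then $u\le0$, $|\nabla u|\le1$, $|\nabla^2u|\le C$, and $u$ vanishes unless $1<|x|<e^{4\ell}$. Since $\int|\nabla u|^2=2\pi\ell\int\chi'^2$, the excess area $A_\ell=\int\{(1+|\nabla u|^2)^{1/2}-1\}$ lies in $[\ell,2\pi\ell]$.

The parallel set of the subgraph of $u$ is the subgraph of

$$u_t(x)=\max_{|y-x|\le t}\{u(y)+(t^2-|x-y|^2)^{1/2}\}.$$

Put $v(t)=\int(u_t-t-u)\,dx-A_\ell t$. The integrand is nonnegative and vanishes for $|x|\ge e^{4\ell}$. We have

$$|v'(t)|\le Ce^{8\ell}\min(1,t)\quad\text{almost everywhere}. \tag{16}$$

For $t\le c$ this follows from Steiner's formula. For larger $t$ it follows from $s\le u_{t+s}-u_t\le\sqrt2\,s$, which holds because $u_t$ is 1-Lipschitz.

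Let $e^{2\ell}\le t\le e^{3\ell}$. On the annulus $e^\ell\le|x|\le\sqrt{\ell t}/2$, the choice $y=0$ gives $u_t-t-u\ge\ell/4$. Hence $v(t)+A_\ell t\ge\ell^2t/8$ in this range. Take $\beta=100/\ell^2$. Using (16) below $e^{-16\ell}$, and $v(z)\ge-A_\ell z$ elsewhere, we obtain

$$I_\ell:=\int_0^\infty\frac{v(z)}{z^{2+\beta}}\,dz\ge\frac{\ell^3}8e^{-3\ell\beta}-\frac{2\pi\ell}\beta e^{16\ell\beta}-C>0 \tag{17}$$

for all $\ell\ge\ell_1$, if $\ell_1$ is large.

We now take scaled copies whose sizes follow a power law, as for the fractal sprays in [13]. Let $\epsilon=e^{-10\ell}$, $s_i=\epsilon\,i^{-1/(2-\beta)}$ for $i\ge1$, and $g(s)=s^3v(t/s)$. By (16), $|g'(s)|\le Ce^{8\ell}\min(st,t^2)$. Dropping the integer part below and integrating by parts, we get

$$\sum_ig(s_i)=\int_0^\infty g'(s)\lfloor(\epsilon/s)^{2-\beta}\rfloor\,ds=(2-\beta)\epsilon^{2-\beta}I_\ell\,t^{1+\beta}+O(e^{-2\ell}t^2), \tag{18}$$

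uniformly in $\ell$. By (17), the main term is convex in $t$. Its coefficient is summable over $\ell$, since $I_\ell\le Ce^{8\ell}/\beta$.

We also have $\sum_i(s_ie^{4\ell})^2\le C\ell^2e^{-12\ell}$. For large $\ell_1$, we can therefore place disjoint open discs of radii $s_ie^{4\ell}$, for all $i\ge1$ and $\ell\ge\ell_1$, in $[-1,1]^2$. To do so, enclose them in dyadic squares and place these in order of decreasing size. On the disc with centre $\xi$ put $U(x)=s_iu((x-\xi)/s_i)$, and put $U=0$ elsewhere. The function $U$ is 1-Lipschitz, so

$$G_1=\{(x,x_3):x\in[-2,2]^2,\ U(x)\le x_3\le4\}$$

has Lipschitz boundary.

The pits do not interact. Indeed, $U\le0$ everywhere and $U=0$ on each rim, so for $x$ in a disc the maximum defining $U_t(x)$ is attained in the closure of that disc. Outside the discs, $U_t=t$. For small $t$, then,

$$V_{G_1}(t)=4^3-(4-2t)^3+\sum_{\ell\ge\ell_1}\sum_{i}\{A_\ell s_i^2t+g(s_i)\}.$$

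By (18), $G_1$ is admissible.

Now fix $\ell$ and flatten its pits with $i>N$. This changes a volume at most $N^{-1/2}$ and lowers the perimeter by $A_\ell\sum_{i>N}s_i^2\ge ce^{-20\ell}N^{-\beta}$. Choosing $N=\lceil\delta^{-2}\rceil$ and $\ell=\lceil\log^{1/3}(1/\delta)\rceil$ gives the required bound.

#### The case $d\ge4$

Now all scales must share the same piece of boundary, and we use a random construction. Put $p=k/(k-2)$ and $\kappa(h)=M\log^{-p}(1/h)$, where $M\in(0,1)$ will be chosen small. Until then, $c$ and $C$ depend only on $d$.

Let $(\xi_i,h_i)$ be a Poisson process on $[\frac14,\frac34]^k\times(0,\frac1{20})$ with intensity $\kappa(h)h^{-k-1}\,d\xi\,dh$. Put

$$o_i=(\xi_i,2h_i),\qquad B_i^t=B(o_i,h_i+t),\qquad G_1=\overline{(0,1)^d\setminus\textstyle\bigcup_iB_i^0}.$$

Each ball lies at a distance equal to its radius from the bottom face, so (H1) holds.

Call $j$ a neighbour of $i$ if $1/9\le h_j/h_i\le9$ and $|\xi_j-\xi_i|\le20h_i$. Let $N_i\ge1$ be the number of neighbours of $i$, including $i$ itself. Almost surely, for all small dyadic $s$,

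$$\sum_{s<h_i\le2s}N_i\le C\kappa(s)s^{-k},\qquad\#\{i:s<h_i\le2s,\ N_i=1\}\ge c\kappa(s)s^{-k}. \tag{19}$$

Indeed, both variables have means of order $\kappa(s)s^{-k}$ by the Mecke formula, and variances $O(s^{-k})$ by finite-range dependence. Chebyshev's inequality and the Borel–Cantelli lemma give (19). In particular, $\sum_ih_i^k<\infty$, because $p>1$.

For small $t$,

$$V_{G_1}(t)=1-(1-2t)^d+W(t)-W(0),\qquad W(t)=\mu\Big(\{x_d>t\}\cap\bigcup_iB_i^t\Big).$$

Let $\chi$ now be smooth and nonincreasing, equal to 1 on $[0,3]$ and to 0 on $[4,\infty)$, and put $\bar\chi=1-\chi$. Split $W=W_1+W_2$ by inserting the weights $\chi(x_d/t)$ and $\bar\chi(x_d/t)$.

**Lemma 4.** *Almost surely, $W_1(t)=f_1(t)+O(t^2)$, where $f_1''(t)\ge cM^{2/k}t^{-1}\log^{-p}(1/t)$ for small $t$.*

*Proof.* Put $\tau=\log(1/t)$. Consider a point at height $(1+z)t$, with $0<z<3$, whose projection lies in $[\frac14,\frac34]^k$ at distance more than $6t$ from the edge. The number of balls $B_i^t$ covering it is Poisson, with mean

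$$\Lambda(\tau,z)=\upsilon_kM\int_{z/3}^{2+z}\{(3a-z)(2+z-a)\}^{k/2}(\tau-\log a)^{-p}a^{-k-1}\,da,$$

where $\upsilon_k$ is the volume of the unit ball of $\mathbb R^k$. Thus $\mathrm EW_1(t)=f_1(t)+O(t^2)$, where

$$f_1(t)=2^{-k}t\,\Psi(\tau),\qquad\Psi(\tau)=\int_0^3(1-e^{-\Lambda(\tau,z)})\chi(1+z)\,dz.$$

Put $\zeta=\kappa(t)^{2/k}$. For large $\tau$,

$$\Lambda\le C(\zeta/z)^{k/2},\qquad0\le-\partial_\tau\Lambda\le C\Lambda/\tau,\qquad\partial_\tau^2\Lambda\ge0.$$

For $\zeta\le z\le2\zeta$, restricting the integral to $z\le a\le2z$ shows that $-\partial_\tau\Lambda\ge c/\tau$. Hence $-\Psi'\ge c\zeta/\tau$. Since $k>2$, we also have

$$\Psi''\ge-C\tau^{-2}\int_0^3\Lambda^2e^{-\Lambda}\,dz\ge-C\zeta/\tau^2.$$

Now $f_1''=2^{-k}(\Psi''-\Psi')/t$ and $\zeta/\tau=M^{2/k}\tau^{-p}$. This gives the bound on $f_1''$.

Divide the base into cubes of side $t$. This writes $W_1(t)$ as a sum of $O(t^{-k})$ variables in $[0,3t^d]$, which split into boundedly many families of independent variables. By Hoeffding's inequality,

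$$\mathrm P(|W_1(t)-\mathrm EW_1(t)|>t^2)\le C\exp(-ct^{2-k}).$$

This is summable along $t=1/j$. The estimate extends to all small $t$, because $W_1(t)+t$ is nondecreasing, $f_1$ is Lipschitz, and the grid spacing is $O(t^2)$. ∎

**Lemma 5.** *Almost surely, $W_2'$ is locally Lipschitz and $|W_2''(t)|\le CMt^{-1}\log^{-p}(1/t)$ for almost all small $t$.*

*Proof.* If $x\in B_i^t$ and $x_d\ge2t$, then $x_d/6\le h_i\le3x_d/2$. So only balls with $h_i\ge t/3$ contribute, and two balls that meet in this region are neighbours. By the coarea formula,

$$W_2'(t)=\int_{\bigcup_iB_i^t}\partial_t[\bar\chi(x_d/t)]\,dx+\sum_i\int_{\partial B_i^t\setminus\bigcup_{j\ne i}B_j^t}\bar\chi(x_d/t)\,d\mathcal H^k.$$

Derivatives of $\bar\chi$ involve only balls with $h_i$ comparable to $t$. Each such ball contributes $O(t^{d-2})$ to the local Lipschitz constant of the first term.

In the second term, parametrize $\partial B_i^t$ by $o_i+(h_i+t)e$ with $|e|=1$. The weight $(h_i+t)^k\bar\chi(x_d/t)$ has $t$-derivative $O(h_i^{k-1})$. A neighbour $j$ removes the cap

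$$e\cdot\frac w{|w|}\ge\frac{|w|^2-(h_j-h_i)^2}{2|w|(h_i+t)}-\frac{h_j-h_i}{|w|},\qquad w=o_j-o_i.$$

Since $|h_j-h_i|\le|w|\le Ch_i$, the right-hand side has $t$-derivative $O(1/h_i)$. A coordinate of a uniform point on the sphere has bounded density in these dimensions, so the measure of the cap changes at rate $O(1/h_i)$. Hence

$$|W_2''(t)|\le C\sum_{h_i\ge t/3}N_ih_i^{k-1}.$$

By (19), this is at most $C\kappa(t)/t$ for small $t$. ∎

Since $2/k<1$, we can fix $M$ so small that $f_1+W_2$ is almost surely convex near 0. This gives the required form of $V_{G_1}$.

Let $F_s$ be the closure of the cube with only the balls of radius greater than $s$ removed. The spheres are almost surely in general position, so $F_s$ has Lipschitz boundary. Intersecting balls have radii within a factor 3 of each other. Hence

$$\operatorname{Per}(F_s\setminus G_1)\le C\sum_{h_i\le3s}h_i^k\to0,$$

and so $\operatorname{Per}(F_s)\to\operatorname{Per}(G_1)$. Moreover,

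$$\mu(B(G_1,t)\setminus G_1)\le\mu(B(F_s,t)\setminus F_s)+Ct\sum_{h_i\le s}h_i^k.$$

Letting $t\to0$ and then $s\to0$ proves (15). Thus $G_1$ is almost surely admissible.

Finally, $\mu(F_s\triangle G_1)\le s$ for small $s$. In passing from $F_s$ to $G_1$, each ball with $h_i\le s$ and $N_i=1$ adds its whole area, and only balls with $s<h_i\le3s$ can lose exposed area. By (19), for small dyadic $s$,

$$\operatorname{Per}(G_1)-\operatorname{Per}(F_s)\ge c\sum_{j\ge1}\kappa(2^{-j}s)-C\kappa(s)\ge c\log^{1-p}(1/s).$$

Since $p-1=2/(d-3)$, this completes the proof of Theorem 2. ∎

### 4.4. Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* (a) Now let $u=\mathbf 1_G*\rho_r$. The field in the definition of $\hat T_n$ has mean $\nabla u$ and is supported in $[-1,2]^d$. Its integrated variance is at most $\|\nabla\rho\|_2^2/(nr^{d+2})$. By the Cauchy–Schwarz inequality,

$$\mathrm E\Big|\hat T_n-\int|\nabla u|\Big|\le a_n. \tag{20}$$

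Since $\int|\nabla u|\le\operatorname{Per}(G)$, Markov's inequality gives the coverage.

For the accuracy we threshold $u$, as in [11] and [15]. By (2), the sets $\{u>s\}$ with $\sqrt r\le s\le1-\sqrt r$ differ from $G$ by a volume at most $L_0\sqrt r$. For small $r$, the coarea formula and Theorem 1 give

$$\int|\nabla u|\ge(1-2\sqrt r)\{L_0-\Delta_G(L_0\sqrt r)\}\ge L_0-C\omega_d(c\log(1/r)). \tag{21}$$

Combine this with (20), taking $c$ so small that $a_n=o(\omega_d(c\log n))$.

(b) Take a nearly optimal set in (1) for $G_*$ and $\delta=n^{-2}$. Intersect it with a closed cube in $(0,1)^d$ containing $G_*$, which does not increase its perimeter, and approximate the result by a smooth body. We obtain smooth bodies $F_n$ with

$$\mu(F_n\triangle G_*)\le2n^{-2},\qquad L_0(F_n)\le L_0(G_*)-\tfrac12\Delta_{G_*}(n^{-2}).$$

With probability tending to 1, each design uses at most $Cn$ of the points $Z_i$, and none of these lies in $F_n\triangle G_*$. On this event the two bodies produce the same data. Hence

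$$\mathrm P_{G_*}(T_n\le L_0(F_n))\ge1-\alpha-o(1),$$

and Theorem 2 applies. ∎

*Proof of Corollary 1.* We have $\mathrm E|\hat\mu_n-\mu(G)|\le1/(2\sqrt n)$. So each of the two corrections in $\underline C_n$ fails with probability at most $\alpha/2$, and part (a) follows as above. For part (b), note that $\mu(F_n)-\mu(G_*)=O(n^{-2})$, which is $o(\Delta_{G_*}(n^{-2}))$ in every dimension. ∎

*Proof of Corollary 2.* Averaging the inequality $\mu(F\triangle(F+z))\le\int|z\cdot D\mathbf 1_F|$ gives $\operatorname{Per}_\varepsilon(F)\le\operatorname{Per}(F)$ for every $F$. In the other direction, with $u=\mathbf 1_G*\rho_r$,

$$\mu(G\triangle(G+z))\ge\|u(\cdot+z)-u\|_1\ge\int|z\cdot\nabla u|-C|z|^2/r.$$

Taking $r=\sqrt\varepsilon$ and using (21) proves the upper bound.

Finally, $|\operatorname{Per}_\varepsilon(G)-\operatorname{Per}_\varepsilon(F)|\le C\mu(F\triangle G)/\varepsilon$. Therefore

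$$L_0-\operatorname{Per}_\varepsilon(G)\ge\Delta_G(\varepsilon^2)-C\varepsilon.$$

For $d\ge3$ and $G=G_*$, Theorem 2 gives the lower bound. ∎
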